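# Which fractional powers can be optimal in a model with stochastic PDE constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the pathwise minimization of a tracking cost with respect to the power $s$ in the equation $dy+\mathcal L^sy\,dt=dW$. For a strictly convex penalty and a nondegenerate trace-class noise commuting with $\mathcal L$, we determine the range of the optimal exponent. If $\mathcal L$ has an eigenvalue below one, the range is the whole parameter interval. Otherwise it is a subinterval whose left edge depends neither on the noise nor on the initial datum, and is bounded sharply in terms of the logarithmic energy of the target. For a bounded parameter interval and smooth targets with finitely many modes, and under a summability condition on the data, the optimal exponent comes within $\varepsilon$ of this edge with probability $\exp(-(K+o(1))\varepsilon^{-3})$. We identify the constant $K\ge0$.

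## 1. Introduction

When the state equation of an identification problem is driven by noise, and the cost is minimized separately for each realisation, the optimal parameter is random. Before asking for its mean or variance, one would like to know *which values it can take at all*.

We answer this question for the model of Geldhauser and Valdinoci [8], in which the parameter is the power $s$ of a diffusion operator. In the biological interpretation of [8, 12], where $s$ measures the mobility of a population, we are asking whether fluctuations can make any degree of mobility the best one. A nondegenerate Gaussian noise imitates every forcing with positive probability, so one may expect that they can. It turns out that this depends on the bottom of the spectrum.

Optimization with respect to the fractional power was introduced by Sprekels and Valdinoci [12], and [8] is its stochastic counterpart. Both works concern existence and optimality conditions. For stationary problems, [1] proves local uniqueness for small data, and [1, 4] develop numerical methods. General results on random minimizers, such as [5, 7], address uniqueness and the absence of atoms. To our knowledge, the range of the optimal power and its tail have not been studied.

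Some of our tools have precedents. The logarithm of the operator arises when one differentiates in the order, see [6], and it is used in [9] to obtain monotonicity in $s$ for the fractional Poisson problem. The multipliers in Section 5 are those of semi-infinite programming [3]. Combining a Cameron–Martin shift with a small ball estimate is the standard approach to shifted Gaussian balls [11], and our tail problem is related to the small ball problem for integrated Brownian motion [10].

**Problem statement.** Let $D\subset\mathbb R^n$ be a bounded domain, $D_T=D\times(0,T)$, and $I=(L_0,L)$ with $0\le L_0<L\le+\infty$. Let $\mathcal L$ be a positive operator on $L^2(D)$ with eigenvalues $\lambda_1\le\lambda_2\le\dots$, and let $W$ be a Wiener process with covariance $Q$. Given a target $d\in L^2(D_T)$ and a penalty $\Phi$, we minimize over $s\in I$ the cost
$$\mathcal J(s,\omega)=\|y(s,\omega)-d\|^2_{L^2(D_T)}+\Phi(s),\tag{1.1}$$
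where $y(s)$ solves
$$dy+\mathcal L^sy\,dt=dW,\qquad y|_{t=0}=y_0.\tag{1.2}$$
Let $\mathcal M(\omega)$ be the set of global minimizers. The *range of the optimal exponent* is
$$\Sigma=\{s\in I:\ \mathbb P(\mathcal M\cap[s-\delta,s+\delta]\ne\emptyset)>0\text{ for all }\delta>0\}.$$

**Outline of this work.** Section 2 contains the setting and an energy identity. Section 3 determines $\Sigma$, Section 4 locates its edge, and Section 5 computes the probability of approaching the edge. An estimate for Ornstein–Uhlenbeck processes is proved in the appendix.

The main results are Theorems 3.5, 4.1 and 5.5. We summarize them here, writing $d_j(t)$ for the Fourier coefficients of $d$ and $\mu_j$ for the eigenvalues of $Q$.

**Theorem 1.1.** *Let Assumptions 2.1 and 2.2 hold.*

**(i) Range.** *If $\lambda_1<1$, then $\Sigma=I$. If $\lambda_1\ge1$, then $\Sigma=[s_e,L)$ for some $s_e\in I$ which is independent of $Q$ and $y_0$.*

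**(ii) Edge.** *If $\lambda_1\ge1$, then*
$$\Phi'(s_e)\ge-\tfrac12\|(\log\mathcal L)^{1/2}d\|^2_{L^2(D_T)}.\tag{1.3}$$
*If $L$ and the right-hand side are finite, equality holds if and only if the explicit function (4.1) is nonnegative.*

**(iii) Tail.** *Under the additional Assumption 5.1, every measurable choice $\bar s\in\mathcal M$ satisfies*
$$\lim_{\varepsilon\to0^+}\varepsilon^3\log\mathbb P(\bar s\le s_e+\varepsilon)=-K,$$
*with $K\in[0,\infty)$ given by (5.6). We have $K>0$ if $d_j(T)\ne0$ for some $j$ with $\lambda_j>1$. If equality holds in (1.3), then*
$$K=\frac{27}{2^{16}\,\Phi''(s_e)^3}\Bigg(\sum_{\lambda_j>1}\frac{(\log\lambda_j)^{3/4}}{\lambda_j^{s_e/2}\mu_j^{1/4}}\big(2d_j(0)^2+d_j(T)^2\big)\Bigg)^4.\tag{1.4}$$

Assumptions 2.1 and 2.2 say that $Q$ is injective, of trace class and diagonal in an eigenbasis of $\mathcal L$, that $\Phi''>0$, and that $\Phi$ blows up at both ends of $I$. Assumption 5.1 asks for $\lambda_1\ge1$, $L<\infty$, a target with finitely many modes of class $H^2$ in time, and a summability condition on $Q$ and $y_0$.

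The cost is not convex in $s$ in general, so its minimizers can jump as the noise varies, and it is not obvious that $\Sigma$ is connected. The reason is a monotonicity which appears when the state is parametrized by its adjoint state (Lemma 3.1). Uniqueness of the minimizer is never needed. When $K=0$, we do not determine the true order of the tail.

## 2. Notation and setup

The following two assumptions are in force throughout.

**Assumption 2.1.** There is an orthonormal basis $(e_j)$ of $L^2(D)$ with $\mathcal Le_j=\lambda_je_j$ and $Qe_j=\mu_je_j$, where $0<\lambda_1\le\lambda_2\le\dots\to\infty$, $\mu_j>0$ and $\sum_j\mu_j<\infty$. The data $y_0\in L^2(D)$ and $d\in L^2(D_T)$ are deterministic.

**Assumption 2.2.** The penalty $\Phi\in C^2(I)$ is nonnegative, satisfies $\Phi''>0$, and tends to $+\infty$ at both ends of $I$.

The model penalties $1/(s(L-s))$ and $e^s/s$ of [8, 12] are of this type. We write $s_\Phi$ for the minimizer of $\Phi$, and $\ell_j=\log\lambda_j$.

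### 2.1. The functional analytic setting

Set $X=L^2(0,T)$ and $\mathcal X=L^2(D_T)$. We expand $u\in\mathcal X$ as $\sum_ju_je_j$ with $u_j\in X$. All Hilbert norms are denoted by $\|\cdot\|$. For $a,b>0$ define operators on $X$ by
$$R_au(t)=\int_0^te^{-a(t-\tau)}u(\tau)\,d\tau,\qquad P_{b,a}=\mathrm{Id}-(b-a)R_b.$$
The operator $R_a$ is compact, and $\|R_a\|\le\min\{T,1/a\}$. The resolvent identity gives $P_{c,b}P_{b,a}=P_{c,a}$. Moreover, $P_{b,a}$ maps $e^{-at}$ to $e^{-bt}$.

**Lemma 2.3.** *Let $u,f\in X$ and $z=R_bu$. Then*
$$\|P_{b,a}u-f\|^2-\|u-f\|^2=\frac{b-a}{b+a}\Big(\|f\|^2-\|(a+b)z-f\|^2\Big)-(b-a)z(T)^2.$$

*Proof.* Since $u=z'+bz$ and $z(0)=0$, we have $2\langle z,u\rangle=z(T)^2+2b\|z\|^2$. The left-hand side therefore equals
$$(b-a)\big(2\langle z,f\rangle-(a+b)\|z\|^2-z(T)^2\big),$$
and we complete the square. ∎

Taking $f=0$ shows that $\|P_{b,a}\|\le1$ for $b\ge a$. Also $\|P_{b,a}\|\le1+T$ for $b\le a\le1$. Hence, for $\sigma\ge s>0$,
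$$\mathcal P_{\sigma,s}u=\sum_j\big(P_{\lambda_j^\sigma,\lambda_j^s}u_j\big)e_j$$
defines an operator on $\mathcal X$ of norm at most $1+T$. It is strongly continuous in $\sigma$ by dominated convergence. We set
$$J_{s,u}(\sigma)=\|\mathcal P_{\sigma,s}u-d\|^2+\Phi(\sigma).$$
If $u$ has finitely many nonzero modes, both definitions also make sense for $\sigma<s$.

### 2.2. The probabilistic setting

Write $W=\sum_j\sqrt{\mu_j}B_je_j$ with independent Brownian motions $B_j$. As in [8], the state is $y(s)=\sum_jy_j(s)e_j$, where
$$y_j(s)(t)+\lambda_j^s\int_0^ty_j(s)(\tau)\,d\tau=y_{0,j}+\sqrt{\mu_j}B_j(t).\tag{2.1}$$
We solve (2.1) pathwise, for all $s>0$ at once. The additional spatial regularity required in [8] plays no role here; to retain it, one can take $I$ inside the admissible set of that paper.

Itô's isometry gives $\mathbb E\|y(s)\|^2\le T\|y_0\|^2+T^2\sum_j\mu_j$. Subtracting two instances of (2.1) gives
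$$y(\sigma)=\mathcal P_{\sigma,s}y(s),\qquad\mathcal J(\sigma)=J_{s,y(s)}(\sigma)\qquad(\sigma\ge s).\tag{2.2}$$
Using (2.2) with rational $s$, we see that almost surely $s\mapsto y(s)$ is a continuous map into $\mathcal X$. We discard the exceptional null set. Then $\mathcal M$ is nonempty and compact. For relatively closed $F\subset I$, the event $\{\mathcal M\cap F\ne\emptyset\}=\{\inf_F\mathcal J=\inf_I\mathcal J\}$ is measurable.

For $0\neq f\in\mathcal X$, the variance of $\langle y(s),f\rangle$ is $\sum_j\mu_j\|R^*_{\lambda_j^s}f_j\|^2>0$. A Gaussian measure with injective covariance on a separable Hilbert space charges every open ball [2]. Thus the law of $y(s)$ has full support in $\mathcal X$.

## 3. The range of the optimal exponent

### 3.1. A monotonicity property in adjoint coordinates

Fix $f\in X$ and $a>0$. The *coordinates* of $u\in X$ are the pair $(q,m)$ defined by
$$u-f=q'/a-q,\qquad q(T)=0,\qquad m=q(0).\tag{3.1}$$
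Thus $q=-aR_a^*(u-f)$ is a multiple of the adjoint state. We call $(q,m)\in X\times\mathbb R$ *compatible* if $q\in H^1(0,T)$, $q(T)=0$ and $q(0)=m$. Then (3.1) is a bijection between $X$ and the compatible pairs. Smooth compatible pairs are dense in $X\times\mathbb R$.

For an arbitrary pair $(q,m)\in X\times\mathbb R$ and $r\ge1$, put
$$g=(1+r)q-f,\qquad\phi=aR_{ra}g+me^{-rat},$$
$$G_{a,r}(q,m;f)=\frac{\|f\|^2-\|g\|^2}{r+1}+(r-1)\|\phi\|^2-\frac{m^2}a.\tag{3.2}$$

**Lemma 3.1.**

(i) *If $(q,m)$ are the coordinates of $u$, then $\|P_{ra,a}u-f\|^2-\|u-f\|^2=(r-1)G_{a,r}(q,m;f)$.*

(ii) *For all pairs, $G_{a,r}(q,m;f)\le\|f\|^2/(r+1)$. Moreover, $G_{a,r}$ is strongly concave in $(q,m)$, locally uniformly in $a>0$ and $r\ge1$.*

(iii) *For all pairs, $\partial_aG_{a,r}(q,m;f)\ge0$.*

*Proof.* Let $b=ra$, $w=\phi/a$ and $z=q/a-w$. Then
$$w'+bw=g,\qquad w(0)=m/a,\qquad w'-aw=(a+b)z-f.$$
Expanding the squares gives
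$$\|g\|^2-\|w'-aw\|^2=(b^2-a^2)\|w\|^2+(a+b)\big(w(T)^2-w(0)^2\big),$$
and therefore
$$G_{a,r}(q,m;f)=\frac{\|f\|^2-\|(a+b)z-f\|^2}{r+1}-aw(T)^2.\tag{3.3}$$
In the situation of (i), we have $z(0)=0$, $z'+bz=u$ and $z(T)=-w(T)$. So (i) follows from Lemma 2.3.

The bound in (ii) is immediate from (3.3). The quadratic part of $G_{a,r}$ is its value for $f=0$, which is $-a(a+b)\|z\|^2-aw(T)^2$. Solving $w'-aw=(a+b)z$ backward from $T$ gives $\sup|w|\le C(\|z\|+|w(T)|)$. The same quantity then controls $q=a(z+w)$ and $m=aw(0)$, which proves strong concavity.

For (iii), let $\dot\phi=a\,\partial_a\phi$. Differentiating $\phi'+ra\phi=ag$, $\phi(0)=m$, we obtain $\dot\phi'+b\dot\phi=\phi'$ and $\dot\phi(0)=0$. Thus $\psi=\phi-\dot\phi$ satisfies $\psi'=b\dot\phi$ and $\psi(0)=m$, and
$$2\langle\phi,\dot\phi\rangle=2\|\dot\phi\|^2+\frac{\psi(T)^2-m^2}b\ge-\frac{m^2}{ra}.$$
Since $g$ does not depend on $a$, we conclude that
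$$a\,\partial_aG_{a,r}\ge-\frac{(r-1)m^2}{ra}+\frac{m^2}a\ge0.\qquad∎$$

Suppose that $\lambda_1\ge1$. By the coordinates of $u\in\mathcal X$ *at $s$* we mean the coordinates $(q_j,m_j)$ of $u_j$ for $a=\lambda_j^s$ and $f=d_j$. For $h\ge0$ define
$$\Delta_j(s,h;q,m)=(\lambda_j^h-1)\,G_{\lambda_j^s,\lambda_j^h}(q,m;d_j).$$
By Lemma 3.1, $\Delta_j$ is nondecreasing in $s$, and
$$J_{s,u}(s+h)-J_{s,u}(s)=\Phi(s+h)-\Phi(s)+\sum_j\Delta_j(s,h;q_j,m_j),\tag{3.4}$$
$$\Delta_j\le\tanh(h\ell_j/2)\,\|d_j\|^2.\tag{3.5}$$
Formula (3.2) also gives
$$\lim_{h\to0^+}\frac{\Delta_j}h=\ell_j\Big(\tfrac12\|d_j\|^2-\tfrac12\|2q-d_j\|^2-\lambda_j^{-s}m^2\Big).\tag{3.6}$$

### 3.2. Right-minimal exponents

We now allow any $\lambda_1>0$ again.

**Definition 3.2.** An exponent $s\in I$ is *right-minimal* if there is $u\in\mathcal X$ such that $J_{s,u}(\sigma)\ge J_{s,u}(s)$ for all $\sigma\in(s,L)$. It is *strictly right-minimal* if $u$ can be chosen so that all these inequalities are strict. We denote by $s_e$ the infimum of the right-minimal exponents.

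The definition involves neither $Q$ nor $y_0$. By (2.2), every element of $\mathcal M$ is right-minimal. So is $s_\Phi$, with $u=d$.

**Proposition 3.3.** *Let $\lambda_1\ge1$. If $s$ is right-minimal, then every $\tilde s\in(s,L)$ is strictly right-minimal.*

*Proof.* Take $u$ as in Definition 3.2, with coordinates $(q_j,m_j)$ at $s$. Set $\tilde u_j=d_j-q_j+\lambda_j^{-\tilde s}q_j'$. The quantity
$$\|q_j'/a-q_j\|^2=\|q_j'\|^2/a^2+m_j^2/a+\|q_j\|^2$$
is nonincreasing in $a$, so $\tilde u\in\mathcal X$. The coordinates of $\tilde u$ at $\tilde s$ are again $(q_j,m_j)$. When $s$ is replaced by $\tilde s$ in (3.4), no $\Delta_j$ decreases, and $\Phi(s+h)-\Phi(s)$ increases strictly. ∎

The next lemma shows that competitors to the left of $s$ can be excluded by exciting a single high mode.

**Lemma 3.4.** *If $s$ is strictly right-minimal, then $\mathbb P(\mathcal M\subset(s-\delta,s+\delta))>0$ for every $\delta>0$.*

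*Proof.* We may assume that $[s-\delta,s+\delta]\subset I$. Take $u$ as in Definition 3.2. By continuity and the blow-up of $\Phi$, we have $\inf_{\sigma\ge s+\delta}J_{s,u}(\sigma)>J_{s,u}(s)$. Let
$$u^n=\sum_{j<n}u_je_j+\lambda_n^{-\delta/4}\sqrt{2\lambda_n^s}\,e^{-\lambda_n^st}e_n.$$
Then $u^n\to u$ in $\mathcal X$, so $J_{s,u^n}-J_{s,u}\to0$ uniformly on $[s,L)$. For $\sigma\le s-\delta$ and $\lambda_n\ge1$, the $n$-th mode of $\mathcal P_{\sigma,s}u^n$ has squared norm
$$\lambda_n^{s-\sigma-\delta/2}\big(1-e^{-2\lambda_n^\sigma T}\big)\ge\lambda_n^{\delta/2}\big(1-e^{-2T}\big),$$
which tends to infinity. We can therefore fix $n$ such that
$$\inf_{|\sigma-s|\ge\delta}J_{s,u^n}(\sigma)>J_{s,u^n}(s).$$

Choose $s'\in(L_0,s-\delta)$ such that $\Phi>J_{s,u^n}(s)+1$ on $(L_0,s']$. For every $\kappa\in(0,1)$, the event $\|y(s')-\mathcal P_{s',s}u^n\|<\kappa$ has positive probability. On this event, (2.2) gives $\|y(\sigma)-\mathcal P_{\sigma,s}u^n\|\le(1+T)\kappa$ for all $\sigma\ge s'$. Hence $|\mathcal J-J_{s,u^n}|\le C\kappa$ on $[s',L)$. Since also $\mathcal J\ge\Phi$, for small $\kappa$ we obtain $\mathcal J(\sigma)>\mathcal J(s)$ whenever $|\sigma-s|\ge\delta$. ∎

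**Theorem 3.5.** *If $\lambda_1<1$, then $\Sigma=I$. If $\lambda_1\ge1$, then $L_0<s_e\le s_\Phi$ and $\Sigma=[s_e,L)$. In both cases $\mathcal M\subset\Sigma$ almost surely, and $\Sigma$ is the support in $I$ of the law of every measurable choice $\bar s\in\mathcal M$.*

*Proof.* Let $\lambda_1\ge1$. If $s\le s_\Phi$ is right-minimal, then (3.4) and (3.5) give
$$\Phi(s)\le\Phi(s_\Phi)+\|d\|^2.\tag{3.7}$$
Hence $s_e>L_0$. We have already seen that $s_e\le s_\Phi$ and $\mathcal M\subset[s_e,L)$. By Proposition 3.3, every $s\in(s_e,L)$ is strictly right-minimal, and Lemma 3.4 gives the remaining claims.

Let $\lambda_1<1$ and $s\in I$. Take $u_1=Me^{-\lambda_1^st}$, and $u_j=d_j$ for $j\ge2$. The modes $j\ge2$ contribute zero to $J_{s,u}(s)$ and a nonnegative amount to $J_{s,u}(\sigma)$. For large $M$ and all $b\in(0,1]$,
$$\partial_b\|Me^{-bt}-d_1\|^2=-2M^2\int_0^Tte^{-2bt}\,dt+2M\int_0^Tte^{-bt}d_1\,dt\le-M.$$
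So the first mode and the penalty together have $\sigma$-derivative at least $M\lambda_1^\sigma|\ell_1|+\Phi'(\sigma)$. Since $\Phi'\ge0$ on $[s_\Phi,L)$, this is positive on $[s,L)$ for large $M$. Thus every $s\in I$ is strictly right-minimal, and Lemma 3.4 applies. ∎

**Remark 3.6.** Identity (2.2) holds for any forcing which does not depend on $s$. For $\lambda_1\ge1$, the bound $\bar s\ge s_e$ therefore also holds in the deterministic problem of [12], with the cost normalized as in (1.1), for all sources and initial data.

## 4. The position of the edge

In this section $\lambda_1\ge1$. The *logarithmic energy* of the target is
$$\mathcal E=\sum_j\ell_j\|d_j\|^2\in[0,\infty].$$
If $\mathcal E<\infty$, let $s_{\log}\in(L_0,s_\Phi]$ be the unique solution of $\Phi'(s)=-\mathcal E/2$. For $0<h<L-s_{\log}$ and $r_j=\lambda_j^h$, define
$$\Psi(h)=\Phi(s_{\log}+h)-\Phi(s_{\log})+\sum_j\left[\frac{(r_j-1)(3-r_j)}4\|d_j\|^2+\frac{(r_j-1)^4}4\big\|\lambda_j^{s_{\log}}R_{\lambda_j^{s_{\log}+h}}d_j\big\|^2\right].\tag{4.1}$$
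By (3.2), the $j$-th summand is $\Delta_j(s_{\log},h;d_j/2,0)$. By (3.5), the series has a value in $[-\infty,\infty)$.

**Theorem 4.1.** *Let $\lambda_1\ge1$.*

(i) *We have $\Phi(s_e)\le\min\Phi+\|d\|^2$ and $\Phi'(s_e)\ge-\mathcal E/2$. Moreover, $s_e=s_\Phi$ if and only if $\mathcal E=0$.*

(ii) *Let $L$ and $\mathcal E$ be finite. Then $s_e=s_{\log}$ if and only if $\Psi\ge0$ on $(0,L-s_{\log})$. This is the case whenever*
$$\sum_j\ell_j^2\lambda_j^{2L}\|d_j\|^2\le2\inf_I\Phi''.\tag{4.2}$$

*Proof.* (i) The first bound follows from (3.7). For the second we may assume $\mathcal E<\infty$. Let $s$ be right-minimal, and let $(q_j,m_j)$ be the coordinates of a corresponding $u$. In (3.4), bound all modes but the $k$-th by (3.5), divide by $h$, and use (3.6). This gives
$$0\le\ell_k\Big(\tfrac12\|2q_k-d_k\|^2+\lambda_k^{-s}m_k^2\Big)\le\Phi'(s)+\mathcal E/2.\tag{4.3}$$
Hence $\Phi'(s_e)\ge-\mathcal E/2$. In particular $s_e=s_\Phi$ if $\mathcal E=0$.

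If $\mathcal E>0$, take $u=d/2$. For $b\ge a$,
$$\|P_{b,a}u_j-d_j\|^2-\|u_j-d_j\|^2\ge\frac{b-a}2\langle R_bd_j,d_j\rangle\ge\frac{(b-a)b}2\|R_bd_j\|^2.$$
So the increment of the tracking term from $s$ to $\sigma>s$ is always nonnegative. Since some $j$ has $\lambda_j>1$ and $d_j\ne0$, there are $c_0,\delta>0$ such that this increment is at least $c_0(\sigma-s)$ when $s,\sigma\in[s_\Phi-\delta,s_\Phi+\delta]$. Any $s\in(s_\Phi-\delta,s_\Phi)$ with $\Phi'(s)\ge-c_0$ and $\Phi(s)\le\Phi(s_\Phi+\delta)$ is then right-minimal. Thus $s_e<s_\Phi$.

(ii) Suppose that $s_e=s_{\log}$, and let right-minimal exponents decrease to $s_{\log}$. By (4.3), the corresponding coordinates converge to $(d_k/2,0)$ whenever $\lambda_k>1$. If $\lambda_k=1$, then $\Delta_k=0$. Fatou's lemma, applied to $\|d_j\|^2-\Delta_j\ge0$ in (3.4), gives $\Psi(h)\ge0$.

Conversely, let $\Psi\ge0$ and $s\in(s_{\log},L)$. Since $\Phi''>0$ and $\Phi$ blows up at $L<\infty$, there is $\kappa>0$ such that
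$$\Phi(s+h)-\Phi(s)\ge\Phi(s_{\log}+h)-\Phi(s_{\log})+\kappa h\qquad(0<h<L-s).$$
Choose $N$ with $\sum_{j>N}\ell_j\|d_j\|^2\le\kappa$. By (3.5) and the monotonicity of $\Delta_j$ in $s$,
$$\Phi(s+h)-\Phi(s)+\sum_{j\le N}\Delta_j(s,h;d_j/2,0)\ge\Psi(h)+\kappa h/2\ge\kappa h/2.$$
Each $\Delta_j/h$ is continuous in $(q,m)$, uniformly for $0<h\le L$. We can therefore replace $(d_j/2,0)$ by compatible pairs and keep the left-hand side nonnegative. These pairs define $u_j$ for $j\le N$. For $j>N$ we take $u_j=d_j$, which gives $\Delta_j\ge0$. Thus $s$ is right-minimal. Together with (i), this yields $s_e=s_{\log}$.

Finally, $x_j=r_j-1$ lies between $h\ell_j$ and $h\ell_j\lambda_j^L$, and $(r_j-1)(3-r_j)/4=x_j/2-x_j^2/4$. Taylor's formula for $\Phi$ gives
$$\Psi(h)\ge\frac{h^2}4\Big(2\inf_I\Phi''-\sum_j\ell_j^2\lambda_j^{2L}\|d_j\|^2\Big),$$
so (4.2) suffices. ∎

**Example 4.2.** Let $\mathcal L$ be the Dirichlet Laplacian on an interval. The range of the optimal exponent is all of $I$ exactly when the interval is longer than $\pi$.

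Take $D=(0,\pi)$, $I=(0,1)$ and $\Phi(s)=1/(s(1-s))$, so that $\lambda_j=j^2$ and $\Phi''\ge32$. For the stationary target $d=Me_2$ with $M^2T\le2$, condition (4.2) holds, and the edge is the root of
$$s^{-2}-(1-s)^{-2}=M^2T\log2.$$
For $d=Me_n$ with $M\ne0$, we have $s_{\log}\to0$ as $n\to\infty$, while $\Phi(s_e)\le4+M^2T$. Hence $s_e>s_{\log}$ for large $n$, and both alternatives in Theorem 4.1(ii) occur.

## 5. The probability of approaching the edge

Throughout this section we make the following assumption.

**Assumption 5.1.** We have $\lambda_1\ge1$ and $L<\infty$. The set $\mathcal N=\{j:\lambda_j>1,\ d_j\ne0\}$ is finite and nonempty, and $d_j\in H^2(0,T)$ for $j\in\mathcal N$. With $a_j=\lambda_j^{s_e}$,
$$\sum_j\ell_j^{3/4}a_j^{-1/2}\mu_j^{-1/4}\,(\mu_j+y_{0,j}^2)<\infty.\tag{5.1}$$

For instance, (5.1) holds if $\lambda_j=j^2$, $\mu_j=j^{-p}$ with $p>4/3$, and $y_0$ has finitely many modes.

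We will see that the coordinates of the state must converge to one particular limit as the optimal exponent approaches $s_e$. This limit is in general not compatible. The noise then has to produce boundary layers of width $\varepsilon$ at $t=0$ and $t=T$, and their cost is of order $\varepsilon^{-3}$.

### 5.1. The limiting coordinates

For $j\notin\mathcal N$, either $\lambda_j=1$ or $d_j=0$. Since $(a/b)\|u_j\|\le\|P_{b,a}u_j\|\le\|u_j\|$ for $b\ge a$, the corresponding terms of (3.4) satisfy
$$-2h\ell_j\|u_j\|^2\le\Delta_j\le0\qquad(j\notin\mathcal N).\tag{5.2}$$
From now on, sums without a specified range run over $\mathcal N$. For $\xi=(q_j,m_j)_{j\in\mathcal N}$ in $\mathcal Z=(X\times\mathbb R)^{\mathcal N}$, let
$$\Gamma(s,h,\xi)=\frac1h\Big(\Phi(s+h)-\Phi(s)+\sum\Delta_j(s,h;q_j,m_j)\Big),$$
extended continuously to $h=0$. This is a polynomial of degree two in $\xi$. Its coefficients and their $s$-derivatives are norm-continuous in $(s,h)$. By Lemma 3.1 and Assumption 2.2, it is locally uniformly strongly concave in $\xi$, and $\partial_s\Gamma>0$.

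Strong concavity and the blow-up of $\Phi$ at $L$ provide a ball $\mathcal B\subset\mathcal Z$ and numbers $\varepsilon_0,h_1>0$ with $s_e+\varepsilon_0+h_1<L$ such that, for $|s-s_e|\le\varepsilon_0$,
$$\Gamma(s,0,\xi)\ge0\ \Longrightarrow\ \xi\in\mathcal B\ \Longrightarrow\ \Gamma(s,h,\xi)\ge1\ \text{ for }h_1\le h<L-s.\tag{5.3}$$
The function $\Lambda(s,\xi)=\min_{0\le h\le h_1}\Gamma(s,h,\xi)$ is continuous and strongly concave in $\xi$. Let $\xi^e=(q_j^e,m_j^e)$ be the unique maximizer of $\Lambda(s_e,\cdot)$. For $h\in[0,h_1]$ set
$$\nabla\Gamma(h)=\nabla_\xi\Gamma(s_e,h,\xi^e),\qquad\gamma(h)=\partial_s\Gamma(s_e,h,\xi^e),\qquad c_j(h)=\frac{\lambda_j^{2h}-1}h,$$
with $c_j(0)=2\ell_j$. Define the contact set
$$\mathcal C=\{h\in[0,h_1]:\Gamma(s_e,h,\xi^e)=0\}.$$
Let $\Pi$ be the weakly compact set of probability measures $\pi$ on $\mathcal C$ with $\int\nabla\Gamma\,d\pi=0$. We write $\gamma(\pi)$ and $c_j(\pi)$ for the integrals of $\gamma$ and $c_j$. They are positive.

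**Lemma 5.2.** *We have $\Lambda(s_e,\xi^e)=0$ and $\Pi\ne\emptyset$. Each $q_j^e$ belongs to $H^2(0,T)$, and $q_j^e(T)$ is a positive multiple of $d_j(T)$. The $q$-components of $\nabla\Gamma(h)$ are bounded in $H^2(0,T)$, uniformly in $h\in[0,h_1]$.*

*Proof.* Every $s\in(s_e,s_e+\varepsilon_0)$ is right-minimal. By (5.2) and (5.3), there is $\xi\in\mathcal B$ with $\Lambda(s,\xi)\ge0$. Thus $\Lambda(s_e,\xi^e)\ge-C(s-s_e)$, and so $\Lambda(s_e,\xi^e)\ge0$.

If this inequality were strict, density and continuity would give a compatible $\xi$ and some $s\in(s_e-\varepsilon_0,s_e)$ with $\Lambda(s,\xi)>0$. Taking $u_j=0$ for $j\notin\mathcal N$, we would conclude from (5.2) and (5.3) that $s$ is right-minimal, which is impossible.

By compactness, the following holds. If $\Xi\in C[0,h_1]$ is positive on $\mathcal C$, then there is $c_0>0$ such that, for small $\varepsilon>0$,
$$\Gamma(s_e,h,\xi^e)+\varepsilon\,\Xi(h)\ge c_0\varepsilon\qquad(0\le h\le h_1).\tag{5.4}$$
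If $\Pi$ were empty, we could separate $0$ from the compact convex set of averages of $\nabla\Gamma$ over $\mathcal C$. This would give $\chi\in\mathcal Z$ with $\langle\nabla\Gamma,\chi\rangle>0$ on $\mathcal C$. By (5.4), $\Lambda(s_e,\xi^e+\varepsilon\chi)>0$ for small $\varepsilon$, a contradiction.

With $r=\lambda_j^h$, formula (3.2) shows that the $q_j$-component of $\nabla\Gamma(h)$ is
$$\frac{2(r-1)}h\Big(d_j-(1+r)q_j^e+(r^2-1)\,a_jR^*_{ra_j}\phi\Big).\tag{5.5}$$
Here $\phi$ is bounded in $H^1$, uniformly in $h$. Hence $R^*_{ra_j}\phi$ is bounded in $H^2$, and it vanishes at $T$. Integrating (5.5) against $\pi\in\Pi$, we find that $c_j(\pi)q_j^e$ is a positive multiple of $d_j$ plus an $H^2$ function vanishing at $T$. The remaining claims follow. ∎

The failure of $\xi^e$ to be compatible is measured by
$$\alpha_j=m_j^e-q_j^e(0),\qquad\beta_j=-q_j^e(T),\qquad\rho_j=2\alpha_j^2+\beta_j^2.$$
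We define
$$K=\max_{\pi\in\Pi}K(\pi),\qquad K(\pi)=\frac{27}{2048\,\gamma(\pi)^3}\Big(\sum\rho_j\,c_j(\pi)^{3/4}a_j^{-1/2}\mu_j^{-1/4}\Big)^4.\tag{5.6}$$

### 5.2. Boundary layers

Let $U(x)=e^{-x}(\cos x+\sin x)$ and $V(x)=e^{-x}\cos x$. Both functions solve $F''''=-4F$, and
$$U(0)=V(0)=1,\qquad U'(0)=V''(0)=0,\qquad U'''(0)=4,\qquad V'''(0)=2.$$
The integrals of $U^2$, $V^2$, $(U'')^2$, $(V'')^2$ over $(0,\infty)$ are $\frac34,\frac38,1,\frac12$. For $\theta\in(0,\infty)^{\mathcal N}$ put
$$v_j(t)=\alpha_jU\Big(\frac t{\varepsilon\theta_j}\Big)+\beta_jV\Big(\frac{T-t}{\varepsilon\theta_j}\Big),\qquad S(\theta)=\sum\frac{\rho_j}{4a_j^2\mu_j\theta_j^3}.\tag{5.7}$$
As $\varepsilon\to0$,
$$\varepsilon^{-1}\|v_j\|^2\to\tfrac38\rho_j\theta_j,\qquad\varepsilon^3\sum\frac{\|v_j''\|^2}{2a_j^2\mu_j}\to S(\theta).\tag{5.8}$$
Suppose that some $\rho_j$ is positive, and let $\pi\in\Pi$. Set $\theta_j^\pi=\nu\,(c_j(\pi)a_j^2\mu_j)^{-1/4}$, with $\nu>0$ chosen so that the first identity below holds. The second follows by substitution:
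$$\tfrac38\sum\rho_jc_j(\pi)\theta_j^\pi=\gamma(\pi),\qquad S(\theta^\pi)=\frac{2\gamma(\pi)}{3\nu^4}=K(\pi).\tag{5.9}$$

**Proposition 5.3.** *We have $\limsup_{\varepsilon\to0^+}\varepsilon^3\log\mathbb P(\min\mathcal M\le s_e+\varepsilon)\le-K$.*

*Proof.* We may assume that $K>0$. Fix $\pi\in\Pi$ with $K(\pi)=K$, and take $\theta=\theta^\pi$ in (5.7). We show that the event in question forces a single Gaussian variable to be large. All error bounds below are deterministic.

On this event, let $s=\min\mathcal M\in[s_e,s_e+\varepsilon]$, and let $\xi\in\mathcal Z$ be the coordinates of $y(s)$ at $s$. By (5.2), $\Gamma(s,\cdot,\xi)\ge0$, so $\xi\in\mathcal B$. The definition of $\Pi$ gives
$$\int\Gamma(s_e,h,\xi)\,d\pi=-\langle A(\xi-\xi^e),\xi-\xi^e\rangle$$
for a fixed coercive self-adjoint operator $A$. Consequently
$$\langle A(\xi-\xi^e),\xi-\xi^e\rangle\le\int\big(\Gamma(s,h,\xi)-\Gamma(s_e,h,\xi)\big)\,d\pi.$$
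This first yields $\|\xi-\xi^e\|^2\le C\varepsilon$. The continuity of $\partial_s\Gamma$ then yields
$$\langle A(\xi-\xi^e),\xi-\xi^e\rangle\le(\gamma(\pi)+o(1))\,\varepsilon.$$

Let $A_0$ multiply the $j$-th pair by $c_j(\pi)$. By (3.2), $A-A_0$ is compact, and hence so is $A^{-1}-A_0^{-1}$. For $\zeta=(c_j(\pi)v_j,0)_j$, the vectors $\varepsilon^{-1/2}\zeta$ tend weakly to zero. So (5.8) and (5.9) give $\langle A^{-1}\zeta,\zeta\rangle=(\gamma(\pi)+o(1))\varepsilon$. By the Cauchy–Schwarz inequality,
$$\Big|\sum c_j(\pi)\langle q_j-q_j^e,v_j\rangle\Big|\le(\gamma(\pi)+o(1))\,\varepsilon.\tag{5.10}$$

Define the deterministic test functions
$$\psi_j=\frac{v_j''-v_j''(T)}{a_j^2\mu_j}.$$
The number $v_j''(T)$ is exponentially small, and $\sup|\psi_j|=O(\varepsilon^{-2})$. Since $\psi_j(T)=0$, we have $\int_0^T\psi_j\,dB_j=-\langle\psi_j',B_j\rangle$. Thus (2.1) gives, pathwise and for all $s$ simultaneously,
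$$\sqrt{\mu_j}\int_0^T\psi_j\,dB_j=-\psi_j(0)y_{0,j}+\langle y_j(s),\lambda_j^s\psi_j-\psi_j'\rangle.$$
Insert $y_j(s)=d_j-q_j+\lambda_j^{-s}q_j'$ and integrate by parts. As $d_j$ and $q_j^e$ belong to $H^2$,
$$\begin{aligned}\lambda_j^s\sqrt{\mu_j}\int_0^T\psi_j\,dB_j&=m_j\psi_j'(0)+\langle q_j,\psi_j''\rangle+O(\varepsilon^{-2})\\&=\big(m_j-q_j^e(0)\big)\psi_j'(0)-\beta_j\psi_j'(T)+\langle q_j-q_j^e,\psi_j''\rangle+O(\varepsilon^{-2}).\end{aligned}\tag{5.11}$$
Here $m_j-q_j^e(0)=\alpha_j+O(\varepsilon^{1/2})$ and $\psi_j''=-4(\varepsilon\nu)^{-4}c_j(\pi)v_j$. Up to exponentially small terms,
$$\psi_j'(0)=\frac{4\alpha_j}{a_j^2\mu_j(\varepsilon\theta_j)^3},\qquad\psi_j'(T)=-\frac{2\beta_j}{a_j^2\mu_j(\varepsilon\theta_j)^3}.$$
In particular (5.11) is $O(\varepsilon^{-3})$, so replacing $\lambda_j^s$ by $a_j$ causes an error $O(\varepsilon^{-2})$.

Now sum (5.11) over $j$. By (5.9), the boundary terms contribute $(8K+o(1))\varepsilon^{-3}$. By (5.10) and (5.9), the scalar products contribute at least $-(6K+o(1))\varepsilon^{-3}$. On our event, therefore,
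$$Y:=\sum a_j\sqrt{\mu_j}\int_0^T\psi_j\,dB_j\ge(2K-o(1))\,\varepsilon^{-3}.$$
By (5.8), $Y$ is a centered Gaussian variable with variance $(2K+o(1))\varepsilon^{-3}$. The Gaussian tail bound gives the claim. ∎

**Proposition 5.4.** *We have $\liminf_{\varepsilon\to0^+}\varepsilon^3\log\mathbb P(\max\mathcal M\le s_e+\varepsilon)\ge-K$.*

*Proof.* Fix $K'>K$, and write $s=s_e+\varepsilon$.

*Step 1: the widths of the layers.* We claim that there are $\theta$ with $S(\theta)<K'$ and $\chi\in\mathcal Z$ such that
$$\Xi(h):=\gamma(h)+\langle\nabla\Gamma(h),\chi\rangle-\tfrac38\sum\rho_jc_j(h)\theta_j>0\qquad\text{on }\mathcal C.\tag{5.12}$$
As $(\theta,\chi)$ varies subject to $S(\theta)<K'$, the functions $\Xi$ form a nonempty convex subset of $C(\mathcal C)$. Suppose that it misses the open cone of positive functions. The Hahn–Banach theorem then gives a probability measure $\pi$ on $\mathcal C$ with $\int\Xi\,d\pi\le0$ for all of them. Since $\chi$ is arbitrary, $\pi\in\Pi$.

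If all $\rho_j$ vanish, this contradicts $\gamma(\pi)>0$. Otherwise it contradicts (5.9), on taking for $\theta$ a slightly smaller multiple of $\theta^\pi$. This proves the claim. By density, we may take $\chi$ smooth and compatible.

*Step 2: a deterministic state.* We approximate $U$ and $V$ in $H^2(0,\infty)$ by smooth functions $\tilde U$, $\tilde V$ of bounded support such that
$$\tilde U(0)=\tilde V(0)=1,\qquad\tilde U'(0)=0,\qquad\int_0^\infty\tilde U=\int_0^\infty\tilde V=0.$$
To do so, cut off far from the origin and subtract a long flat bump. Define $v_j$ by (5.7) with these profiles.

For small $\varepsilon$, the two quantities on the left in (5.8) are now independent of $\varepsilon$, and they are as close as we wish to the limits stated there. We may thus assume that
$$\varepsilon^3\sum\frac{\|v_j''\|^2}{2a_j^2\mu_j}<K',$$
and that the function $\tilde\Xi$, obtained from (5.12) by replacing $\frac38\rho_j\theta_j$ with $\varepsilon^{-1}\|v_j\|^2$, is positive on $\mathcal C$.

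By the definition of $\alpha_j$ and $\beta_j$, the pairs in
$$\xi^\varepsilon=(q_j^\varepsilon,m_j^\varepsilon)_j:=\xi^e+\varepsilon\chi+(v_j,0)_j$$
are compatible. The function $v_j$ has a primitive of norm $O(\varepsilon^{3/2})$ which vanishes at $0$ and $T$. By Lemma 5.2, its scalar product with (5.5) is therefore $O(\varepsilon^{3/2})$. Also $\sup|R_bv_j|\le\|v_j\|_{L^1}=O(\varepsilon)$ for all $b>0$. Expanding $\Gamma$ by means of (3.2), we get, uniformly on $[0,h_1]$,
$$\Gamma(s,h,\xi^\varepsilon)=\Gamma(s_e,h,\xi^e)+\varepsilon\,\tilde\Xi(h)+o(\varepsilon)\ge c_0\varepsilon\tag{5.13}$$
for some $c_0>0$, by (5.4).

For $j\in\mathcal N$ let $u_j=d_j-q_j^\varepsilon+\lambda_j^{-s}(q_j^\varepsilon)'$, and let $u_j=0$ otherwise. Then $u_j\in H^1$, and $u_j(0)$ stays bounded because $v_j'(0)=0$.

*Step 3: a neighbourhood of this state.* Put $x_j=y_j(s)-u_j$ and, for $\delta>0$,
$$Z=(\delta\varepsilon)^{-2}\sum_{j\in\mathcal N}\|x_j\|^2+(\delta\varepsilon)^{-1}\sum_{j\notin\mathcal N}\ell_j\|x_j\|^2.$$
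If $Z\le1$, the coordinates $\xi$ of $y(s)$ at $s$ satisfy $\|\xi-\xi^\varepsilon\|\le C\delta\varepsilon$. Fix $\delta<c_0/4$ so small that (5.13) and (5.3) give $\Gamma(s,h,\xi)\ge c_0\varepsilon/2$ for all $h\in[0,L-s)$. Then (5.2) yields
$$\mathcal J(s+h)-\mathcal J(s)\ge h\varepsilon\,(c_0/2-2\delta)>0\qquad(0<h<L-s).$$
Hence $Z\le1$ implies $\max\mathcal M\le s$.

*Step 4: change of measure.* Let $\eta_j=(u_j'+\lambda_j^su_j)/\sqrt{\mu_j}$. For $j\in\mathcal N$, this function differs from $v_j''/(\lambda_j^s\sqrt{\mu_j})$ by a term which is bounded in $X$. So $\frac12\sum\|\eta_j\|^2\le K'\varepsilon^{-3}$ for small $\varepsilon$.

Let $\mathbb P'$ be the Cameron–Martin measure under which the processes $B_j-\int_0^\cdot\eta_j$ are independent Brownian motions. Under $\mathbb P'$, the $x_j$ are independent Ornstein–Uhlenbeck processes with rates $\lambda_j^s\ge a_j$, starting from $y_{0,j}-u_j(0)$. We apply Lemma A.1 to each factor of $\mathbb E'\exp(-\varepsilon^{-3}Z)$.

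The modes in $\mathcal N$ contribute $O(\varepsilon^{-5/2})$ to the negative logarithm. A mode $j\notin\mathcal N$ contributes at most
$$C\min\Big\{\varepsilon^{-2}(\ell_j\mu_j)^{1/2},\ \varepsilon^{-3}(\ell_j\mu_j)^{3/4}a_j^{-1/2}\Big\}\Big(T+\frac{y_{0,j}^2}{\mu_j}\Big).$$
By (5.1) and dominated convergence, the total is $o(\varepsilon^{-3})$. Therefore
$$\mathbb P'(Z\le1)\ge\mathbb E'e^{-\varepsilon^{-3}Z}-e^{-\varepsilon^{-3}}\ge e^{-o(\varepsilon^{-3})}.$$
For $p>1$, Hölder's inequality applied to the density $d\mathbb P'/d\mathbb P$ gives
$$\mathbb P(Z\le1)\ge\mathbb P'(Z\le1)^p\exp\Big(-\frac p{2(p-1)}\sum\|\eta_j\|^2\Big).$$
The lower limit in the statement is thus at least $-pK'/(p-1)$. Let $p\to\infty$ and $K'\downarrow K$. ∎

**Theorem 5.5.** *Let Assumption 5.1 hold, and let $\bar s\in\mathcal M$ be a measurable choice. Then*
$$\lim_{\varepsilon\to0^+}\varepsilon^3\log\mathbb P(\bar s\le s_e+\varepsilon)=-K,$$
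*with $K$ as in (5.6). If $d_j(T)\ne0$ for some $j\in\mathcal N$, then $K>0$. If $s_e=s_{\log}$, then $K$ is given by (1.4).*

*Proof.* The limit follows from Propositions 5.3 and 5.4. If $d_j(T)\ne0$, then $\beta_j\ne0$ by Lemma 5.2, so $K>0$.

Let $s_e=s_{\log}$. By (3.6),
$$\Gamma(s,0,\xi)=\Phi'(s)-\Phi'(s_e)-\sum\ell_j\Big(\tfrac12\|2q_j-d_j\|^2+\lambda_j^{-s}m_j^2\Big).$$
Since $\Gamma(s_e,0,\xi^e)\ge0$, we get $\xi^e=(d_j/2,0)_j$. Hence $\gamma(0)=\Phi''(s_e)$ and $\rho_j=(2d_j(0)^2+d_j(T)^2)/4$.

It remains to identify $\Pi$. For $\vartheta\in\mathbb R$, formula (3.2) gives
$$G_{a,r}(\vartheta d_j,0;d_j)=\frac{\|d_j\|^2}{r+1}-\big((1+r)\vartheta-1\big)^2\Big(\frac{\|d_j\|^2}{r+1}-(r-1)\|aR_{ra}d_j\|^2\Big).$$
The last factor is positive because $\|aR_{ra}\|\le1/r$. Differentiating at $\vartheta=1/2$, we see that $\langle\nabla\Gamma(h),(d_j,0)_j\rangle$ vanishes at $h=0$ and is negative for $h>0$. So $\Pi$ consists of the Dirac mass at $0$. Substituting $c_j(0)=2\ell_j$ in (5.6) gives (1.4). ∎

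## Appendix A. An auxiliary estimate of Cameron–Martin type

The following bound is classical. We include its short proof.

**Lemma A.1.** *Let $a,\mu>0$ and $p\ge0$. Let $dx=-ax\,dt+\sqrt\mu\,dB$ with deterministic initial value $x_0$. Then*
$$-\log\mathbb Ee^{-p\|x\|^2}\le\frac12\min\Big\{(2p\mu)^{1/2},\ (2p\mu)^{3/4}a^{-1/2}\Big\}\Big(T+\frac{x_0^2}\mu\Big).$$

*Proof.* Let $k=\sqrt{a^2+2p\mu}-a$, so that $k^2+2ak=2p\mu$. By Itô's formula,
$$\exp\Big(-\frac k{2\mu}x(t)^2+\frac{kt}2-p\int_0^tx(\tau)^2\,d\tau\Big)$$
is a bounded martingale on $[0,T]$. Hence $\mathbb Ee^{-p\|x\|^2}\ge\exp\big(-\frac k2(T+x_0^2/\mu)\big)$. Finally, $k$ is bounded by $(2p\mu)^{1/2}$ and by $2p\mu/a$, and so also by their geometric mean. ∎

## References

[1] H. Antil, E. Otárola, and A. J. Salgado. Optimization with respect to order in a fractional diffusion model: analysis, approximation and algorithmic aspects. arXiv:1612.08982.

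[2] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[3] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[4] O. Burkovska, C. Glusa, and M. D'Elia. An optimization-based approach to parameter learning for fractional type nonlocal models. arXiv:2010.03666.

[5] M. D. Cattaneo, G. F. Cox, M. Jansson, and K. Nagasawa. Continuity of the distribution function of the argmax of a Gaussian process. arXiv:2501.13265.

[6] H. Chen and T. Weth. The Dirichlet problem for the logarithmic Laplacian. *Comm. Partial Differential Equations*, 44, 2019.

[7] G. Cox. Almost sure uniqueness of a global minimum without convexity. arXiv:1803.02415.

[8] C. Geldhauser and E. Valdinoci. Optimizing the fractional power in a model with stochastic PDE constraints. arXiv:1703.09329.

[9] S. Jarohs, A. Saldaña, and T. Weth. A new look at the fractional Poisson problem via the logarithmic Laplacian. *J. Funct. Anal.*, 279, 2020.

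[10] D. Khoshnevisan and Z. Shi. Chung's law for integrated Brownian motion. *Trans. Amer. Math. Soc.*, 350, 1998.

[11] J. Kuelbs, W. V. Li, and W. Linde. The Gaussian measure of shifted balls. *Probab. Theory Related Fields*, 98, 1994.

[12] J. Sprekels and E. Valdinoci. A new type of identification problems: optimizing the fractional order in a nonlocal evolution equation. *SIAM J. Control Optim.*, 55(1):70–93, 2017.
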